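# The complexity of separating sparse spectral-gauge cuts

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how the choice of symmetric gauge affects the cost of finding a nearly most violated sparse cut for the positive semidefinite cone. At a trace-one point of the second-order cone relaxation, a sparse spectral-$\ell_p$ cut within $\varepsilon$ of the best can be found in randomized time $2^{O(r\log r)}n^{O(1)}$, with $r=\varepsilon^{-2p/(2-p)}$, whenever $p<2$. The exponent is optimal up to the logarithm under the gap exponential time hypothesis. For $p\ge2$, which includes Frobenius and nuclear cuts, the problem is NP-hard at a fixed tolerance, but a rank limit restores tractability. On the linear relaxation it is NP-hard for every $p$. The algorithm and one of the lower bounds apply to arbitrary symmetric gauges.

## 1. Introduction

Consider a semidefinite program
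$$\min\{\langle C,X\rangle:\ X\in\mathcal P_{\rm lin},\ X\succeq0\},$$
where $\mathcal P_{\rm lin}$ is a polyhedron in the space $\mathbb S^n$ of real symmetric matrices. Cutting-plane methods start from a larger cone with a trace bound and add inequalities $\langle S,X\rangle\ge0$ with $S$ positive semidefinite (PSD). Dense cuts slow down the master problem, so $S$ is often confined to a principal block of order at most $m$ [11, 20].

Sasaki, Demassey, and Sessa [21] normalize $S$ by a symmetric gauge $\phi$ of its eigenvalues. The gauges $\ell_1$, $\ell_2$, and $\ell_\infty$ give eigencuts, Frobenius cuts, and the nuclear cuts of [6]. They show in [21, Sec. 4.2] that the largest violation of an $m$-sparse cut at $X$ is
$$v_{m,\phi}(X):=\max_{|I|\le m}\phi^\circ\big(\nu(X_I)\big).\tag{1.1}$$
Here $\phi^\circ$ is the dual gauge, and $\nu(X_I)$ lists the moduli of the negative eigenvalues of the principal submatrix $X_I$. Given $I$, their oracle returns the cut in closed form. They leave the choice of $I$ as a combinatorial search.

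Whether (1.1) vanishes does not depend on $\phi$, and deciding this is NP-hard, by a diagonal shift in the reductions of [15, 24]. Exact separation is thus hard for every gauge. A cutting-plane method, however, works to a tolerance. We therefore ask: *does the gauge determine how hard it is to find a sparse cut whose violation is within a given tolerance of the best?*

Earlier work mostly concerns $\phi=\ell_1$, where (1.1) is a shifted sparse principal component analysis (PCA) problem [11]. Multiplicative approximation is studied in [9, 15] and, for the sparse spectral norm, in [23]. Algorithms based on low rank [4, 10, 19] treat one or several components, but assume $-X\succeq0$. Iterates do not satisfy this assumption, and enforcing it by a shift destroys approximate low rank. Random submatrices can certify that a matrix is not PSD [5] and estimate its eigenvalues [8, 22], but those results do not optimize over supports. In [13], the sparsity pattern is prescribed. We know of no earlier analysis of how the complexity of (1.1) varies with the gauge.

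**Our contributions.** First, we give an approximation algorithm for (1.1) that accepts indefinite matrices and any gauge. It follows the exhaustive sampling scheme of Arora, Karger, and Karpinski [2], with row-norm sampling as in [8, 22]. Its main ingredient is an inequality that compares all negative eigenvalues of two principal submatrices through the Hausdorff distance between two ellipsoids.

Second, we prove one lower bound for all gauges at once. It is hard to distinguish matrices with no violated $m$-sparse cut from matrices in which some $m\times m$ block has linearly many large negative eigenvalues. For $\ell_p$ with $p<2$, and for every rank-limited $\ell_p$ gauge, this matches the algorithm up to a logarithm in the exponent.

Third, we classify the $\ell_p$ gauges at trace-one points of the two initial relaxations used in [6, 21]. In the table, $\varepsilon$ is the tolerance and $r=\varepsilon^{-2p/(2-p)}$.

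| Relaxation | $1\le p<2$ | $2\le p\le\infty$ |
|---|---|---|
| Second-order cone | time $2^{O(r\log r)}n^{O(1)}$, and not $2^{o(r)}n^{O(1)}$ under Gap-ETH | NP-hard for $\varepsilon=cn^{1/2-1/p}$ |
| Linear | NP-hard for $\varepsilon=n^{1/2-\gamma}$, any $\gamma>0$ | NP-hard for $\varepsilon=cn^{1/2-1/p}$ |

**Organization of the paper.** Section 2 fixes notation and states the results we quote. Section 3 develops the algorithm, and Section 4 proves the lower bound for all gauges. Section 5 applies both to the $\ell_p$ and rank-limited families. Section 6 treats the initial relaxations.

## 2. Notation and preliminaries

We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_q$ for the $\ell_q$ or Schatten norm. The exponent $p$ is fixed, rational or infinite, and $1/p+1/q=1$. The identity matrix is $\mathrm{Id}$, the indicator vector of $I$ is $\mathbf 1_I$, and $A^+$ is the pseudoinverse of $A$. The matrix $E_I$ consists of the columns of $\mathrm{Id}$ indexed by $I$.

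A symmetric gauge is a norm invariant under permutations and sign changes. Its dual is again a symmetric gauge and is monotone on $\mathbb R^n_+$. Averaging over cyclic shifts gives
$$\phi^\circ(\mathbf 1_{[k]})\ge (k/n)\,\phi^\circ(\mathbf 1_{[n]}).\tag{2.1}$$

The vector $\nu(A)$ is sorted in nonincreasing order and padded with zeros. The Weyl–Mirsky inequality and Cauchy interlacing [7] give, for $I\subseteq J$,
$$\|\nu(A)-\nu(B)\|_q\le\|A-B\|_q,\qquad \nu_{j+|J\setminus I|}(X_J)\le\nu_j(X_I)\le\nu_j(X_J).\tag{2.2}$$
In particular, the maximum in (1.1) is attained with $|I|=m$.

**Definition 2.1 (Approximate separation).** The *$\varepsilon$-separation problem* for $\phi$ on a set of matrices is the following. Given $X$ in the set and $m\in[n]$, find $J$ with $|J|\le m$ and $\phi^\circ(\nu(X_J))\ge v_{m,\phi}(X)-\varepsilon$.

Let $\mathcal B_F=\{X:\|X\|_F\le1\}$. Let $\mathbb S^{n,t}_+$ be the cone of matrices whose principal blocks of order at most $t$ are PSD, and put
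$$\mathcal{SOC}=\mathbb S^{n,2}_+,\qquad \mathcal{LP}=\{X:\ X_{ii}+X_{jj}\ge2|X_{ij}|\ \ \forall i,j\}.$$
For a cone $\mathcal A$, let $\mathcal A_1$ be its trace-one slice. Summing $X_{ij}^2\le X_{ii}X_{jj}$ shows that $\mathcal{SOC}_1\subseteq\mathcal B_F$, as observed in [6].

Randomized algorithms must succeed with probability at least $2/3$. Running times count arithmetic operations and evaluations of $\phi^\circ$. We describe eigendecompositions as exact; inverse-polynomial accuracy changes only the constants.

We use three known results.

- *Borsuk–Ulam theorem.* An odd continuous map from the unit sphere of $\mathbb R^j$ to a vector space of dimension less than $j$ has a zero.
- *Matrix Bernstein inequality* [25, Thm. 1.4]. Let $Y_i\in\mathbb S^\rho$ be independent and centered, with $\|Y_i\|\le R$ and $\|\sum_i\mathbb EY_i^2\|\le\sigma^2$. Then $\Pr(\|\sum_iY_i\|\ge\theta)\le2\rho\exp\big(-\frac{\theta^2/2}{\sigma^2+R\theta/3}\big)$.
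- *Medians* [14]. If a sum of independent Bernoulli variables has integer mean $m$, then it is at most $m$ with probability at least $1/2$.

Most of our reductions start from the following promise problem.

**Definition 2.2 (GapVC).** The input is a cubic graph on $N$ vertices and an integer $\tau$. In a *yes* instance there is a vertex cover of size $\tau$. In a *no* instance every vertex cover has more than $\tau+\delta N$ vertices.

For some constant $\delta>0$, fixed from now on, GapVC is NP-hard [1, 3, 18]. The randomized gap exponential time hypothesis (Gap-ETH) [12, 16] concerns 3-CNF formulas with $N$ variables and $O(N)$ clauses. It asserts that, for some $c>0$, no randomized algorithm running in time $2^{cN}$ distinguishes satisfiable formulas from those in which every assignment violates a fraction $c$ of the clauses. The reductions in [1, 18] have linear size, so Gap-ETH excludes time $2^{o(N)}$ for GapVC.

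Put $\alpha=N-\tau$, and let $e(W)$ count the edges inside a vertex set $W$. A yes instance has an independent set of size $\alpha$. We may assume $\alpha\ge N/4$, since otherwise the answer is yes. Any vertex set becomes a cover after adding one endpoint of each uncovered edge. Hence a no instance has two properties:

- **(N1)** Every set of at most $\tau+\delta N/2$ vertices leaves at least $\delta N/2$ edges uncovered.
- **(N2)** Every $W$ with $|W|\ge\alpha$ has $e(W)\ge\delta N$.

## 3. Sparse spectral-gauge separation by sampling

### 3.1. Comparing the spectra of two supports

The following theorem reduces a question about indefinite blocks to one about the forms $y\mapsto\|(Xy)_I\|^2$, which are PSD and additive in $I$. Its proof uses the classical Lusternik–Schnirelmann idea of replacing subspaces by odd images of spheres in the minimax principle.

**Theorem 3.1 (Comparison of supports).** *For $X\in\mathbb S^n$ and $I,J\subseteq[n]$,*
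$$\|\nu(X_I)-\nu(X_J)\|_\infty\le2h,\qquad h:=\max_{\|y\|=1}\big|\,\|(Xy)_I\|-\|(Xy)_J\|\,\big|.$$

*Proof.* The ellipsoid $\mathcal E_I=\{XE_Iz:\|z\|\le1\}$ has support function $y\mapsto\|(Xy)_I\|$. Thus every point of $\mathcal E_I$ is within distance $h$ of $\mathcal E_J$. For a unit vector $x$ supported on $I$, define
$$f(x)=E_J(XE_J)^+\operatorname{proj}_{\mathcal E_J}(Xx).$$
The map $f$ is odd and continuous. The vector $f(x)$ is supported on $J$, and it satisfies $\|f(x)\|\le1$ and $\|Xf(x)-Xx\|\le h$. Therefore
$$f(x)^\top Xf(x)-x^\top Xx=(f(x)+x)^\top X(f(x)-x)\le2h.$$

Fix $j$ with $\nu_j(X_I)>0$. Restrict $f$ to the unit sphere in the span of $j$ orthonormal eigenvectors for the $j$ lowest eigenvalues of $X_I$. Let $\mathcal V$ be spanned by the eigenvectors of $X_J$ with eigenvalue strictly below $-\nu_j(X_J)$. Then $\dim\mathcal V<j$, so the Borsuk–Ulam theorem gives a point $x$ of the sphere with $f(x)\perp\mathcal V$. At that point,
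$$-\nu_j(X_J)\le f(x)^\top Xf(x)\le x^\top Xx+2h\le-\nu_j(X_I)+2h.$$
Thus $\nu_j(X_I)\le\nu_j(X_J)+2h$, which also holds when $\nu_j(X_I)=0$. Exchanging $I$ and $J$ completes the proof. ∎

### 3.2. A convex test of closeness

Fix $0<\eta\le1/2$ and a dimension $\rho\le\eta^{-2}$. Let $\Theta$ be the set of integer powers of two in $[\eta,1]$, so that $|\Theta|\le1/\eta$. Put $s=24\eta^{-2}\ln(1/\eta)$. For PSD matrices $K,K'\in\mathbb S^\rho$, define
$$\Delta(K,K')=\max_{\theta\in\Theta,\ \pm}\ \theta\,\lambda_{\max}\big(\pm(K'-K)-\theta K\big).$$
This function is convex. The inequality $\Delta(K,K')\le b$ means that $\pm(K'-K)\preceq\theta K+(b/\theta)\mathrm{Id}$ for all $\theta\in\Theta$.

**Lemma 3.2.** *If $K\preceq\mathrm{Id}$ and $\Delta(K,K')\le2\eta^2$, then $|\sqrt{y^\top Ky}-\sqrt{y^\top K'y}|\le3\eta$ whenever $\|y\|\le1$.*

*Proof.* We may assume $\|y\|=1$. Call the two square roots $u$ and $u'$. Then $u\le1$, and $|u'^2-u^2|\le\theta u^2+2\eta^2/\theta$ for every $\theta\in\Theta$.

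If $u\le\eta$, taking $\theta=1$ gives $|u'-u|\le\sqrt{|u'^2-u^2|}\le\sqrt3\,\eta$. Otherwise, choose $\theta=t\eta/u\in\Theta$ with $1\le t<2$. Then $|u'-u|\le|u'^2-u^2|/u\le(t+2/t)\eta\le3\eta$. ∎

**Lemma 3.3.** *Let $Z_i\in\mathbb S^\rho$ be independent PSD matrices, each either deterministic or of norm at most $1/s$. Put $K'=\sum_iZ_i$ and $K=\mathbb EK'$. Then $\Delta(K,K')\le\eta^2$ with probability at least $31/32$.*

*Proof.* Fix $\theta\in\Theta$ and put $T=(K+\eta^2\theta^{-2}\mathrm{Id})^{-1/2}$. The two inequalities for this $\theta$ say that $\|T(K'-K)T\|\le\theta$.

Each random $Z_i$ satisfies $0\preceq TZ_iT\preceq R\,\mathrm{Id}$, where $R=\theta^2/(s\eta^2)$. Hence the centered matrices $Y_i=T(Z_i-\mathbb EZ_i)T$ satisfy
$$\|Y_i\|\le R,\qquad \sum_i\mathbb EY_i^2\preceq R\,TKT\preceq R\,\mathrm{Id}.$$
By the Bernstein inequality, the failure probability is at most $2\rho e^{-3s\eta^2/8}=2\rho\eta^9$. The sum over $\Theta$ is at most $2\eta^6\le1/32$. ∎

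### 3.3. The algorithm

The procedure below builds a list of supports without reference to the gauge.

**Algorithm 3.1 (Candidate supports).** The input is $X\in\mathcal B_F$, $m\in[n]$, and $\eta\in(0,1/2]$. The list initially contains the empty support.

1. Let $\tilde X=V\Lambda V^\top$ retain the $\rho\le\eta^{-2}$ eigenvalues of $X$ of modulus greater than $\eta$. Stop if $\rho=0$. Put $a_i=\Lambda V^\top e_i$ and $K(d)=\sum_id_ia_ia_i^\top$.
2. Put $\pi_i=\min\{1,s\|a_i\|^2\}$. Form $\Omega$ by including each $i$ independently with probability $\pi_i$. Stop if $|\Omega|>8s$.
3. For each $U\subseteq\Omega$, put $\hat K_U=\sum_{i\in U}a_ia_i^\top/\pi_i$ and
$$\mathcal D_U=\Big\{d\in[0,1]^n:\ \sum_id_i=m,\ \ d_i=(\mathbf 1_U)_i\text{ whenever }\pi_i=1\Big\}.$$
If $\mathcal D_U\ne\emptyset$, find $d\in\mathcal D_U$ minimizing $\Delta(K(d),\hat K_U)$ to within $\eta^2$. Form $J$ by including each $i$ independently with probability $d_i$. Add $J$ to the list if $|J|\le m$.

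**Proposition 3.4.** *Algorithm 3.1 runs in time $2^{O(s)}n^{O(1)}$. For each fixed $I$ with $|I|=m$, with probability at least $1/3$ its list contains a support $J$ with $\|\nu(X_I)-\nu(X_J)\|_\infty\le20\eta$.*

*Proof.* Since $\sum_i\|a_i\|^2\le1$, we have $K(d)\preceq\mathrm{Id}$ on $[0,1]^n$, and the convex objective in step 3 is $2$-Lipschitz. The projected subgradient method therefore solves each of the at most $2^{8s}$ subproblems in time polynomial in $n$ and $1/\eta$.

If $\rho=0$, the empty support suffices. Otherwise, consider $U=I\cap\Omega$, for which $\mathbf 1_I\in\mathcal D_U$. The matrix $\hat K_U$ is a sum of independent terms, each deterministic or of norm at most $1/s$, and its mean is $K(\mathbf 1_I)$. Also $\mathbb E|\Omega|\le s$. By Lemma 3.3 and Markov's inequality, with probability at least $27/32$ we have $|\Omega|\le8s$ and
$$\Delta(K(\mathbf 1_I),\hat K_U)\le\eta^2.$$
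On this event, the computed $d$ satisfies $\Delta(K(d),\hat K_U)\le2\eta^2$.

Every fractional coordinate of $d$ has $\|a_i\|^2<1/s$. By Lemma 3.3 and the median bound, with conditional probability at least $15/32$ we have $|J|\le m$ and $\Delta(K(d),K(\mathbf 1_J))\le\eta^2$. The product of the two probabilities exceeds $1/3$.

Finally, $\|(\tilde Xy)_I\|^2=(V^\top y)^\top K(\mathbf 1_I)(V^\top y)$, and likewise for $J$. Three applications of Lemma 3.2 give $h\le9\eta$ for $\tilde X$, so Theorem 3.1 gives $\|\nu(\tilde X_I)-\nu(\tilde X_J)\|_\infty\le18\eta$. Replacing $\tilde X$ by $X$ costs at most $2\eta$ by (2.2). ∎

Two quantities attached to the gauge govern our bounds:
$$\overline\varepsilon_\phi(r)=\max\{\phi^\circ(y):\|y\|_2\le1,\ \|y\|_\infty\le r^{-1/2}\},\qquad \underline\varepsilon_\phi(r)=\frac{\phi^\circ(\mathbf 1_{[r]})}{\sqrt r}.$$

**Theorem 3.5 (Approximate sparse oracle).** *For every symmetric gauge $\phi$ and every $r\ge2$, $\overline\varepsilon_\phi(r)$-separation on $\mathcal B_F$ can be solved in randomized time $2^{O(r\log r)}n^{O(1)}$. The implied constants are absolute.*

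*Proof.* Run Algorithm 3.1 three times with $\eta=1/(20\sqrt r)$, and return the listed support of largest value. Let $I$ be optimal with $|I|=m$. With probability greater than $2/3$, some listed $J$ satisfies $\nu(X_I)\le\nu(X_J)+y$ entrywise, where $y_j=\min\{\nu_j(X_I),r^{-1/2}\}$. Since $\|y\|_2\le\|X_I\|_F\le1$, monotonicity and the triangle inequality give
$$v_{m,\phi}(X)\le\phi^\circ(\nu(X_J))+\overline\varepsilon_\phi(r).\qquad∎$$

## 4. A lower bound for every gauge

Covering problems have long been used to prove hardness of sparse linear systems [17]. A single target vector would produce only one negative eigenvalue, on which all gauges agree up to scale. We use a target subspace of linear dimension, whose nonzero vectors cannot nearly vanish on a constant fraction of the coordinates. Such subspaces are known from erasure-robust frames [26]. Appendix A proves the version we need.

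**Lemma 4.1.** *For every $\beta\in(0,1)$ there are $\gamma,\kappa>0$ and a randomized polynomial-time construction of a rational subspace $\mathcal U\subseteq\mathbb R^M$ such that, with probability $1-o(1)$, $\dim\mathcal U=\lfloor\gamma M\rfloor$ and*
$$\|u_F\|\ge\kappa\|u\|\qquad\text{for all }u\in\mathcal U\text{ and }|F|\ge\beta M.$$

**Theorem 4.2 (Gap for all gauges).** *There are $c>0$ and a randomized polynomial-time reduction from GapVC to pairs $(X,m)$, with $X\in\mathcal B_F$ of order $n=O(N)$, such that with probability $1-o(1)$:*

1. *in a yes instance, $\nu_{\lceil cn\rceil}(X_I)\ge c/\sqrt n$ for some $I$ with $|I|=m$;*
2. *in a no instance, $X_I\succeq0$ for every $I$ with $|I|\le m$.*

*Thus, for every symmetric gauge, $v_{m,\phi}(X)\ge c^2\underline\varepsilon_\phi(n)$ in the first case and $v_{m,\phi}(X)=0$ in the second.*

*Proof.* Index $\mathbb R^M$ by the $M=3N/2$ edges. Take $\mathcal U$ from Lemma 4.1 with $\beta=\delta/3$, and let $\Pi$ be its orthogonal projector.

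Fix an integer $\ell\ge2+4/\delta$. Let $P\in\mathbb R^{\ell\times3}$ have rows $(1,j,j^2)$ for $j\in[\ell]$. Let $\sigma>0$ be the least singular value among its $3\times3$ submatrices. Put $n=\ell N$ and $m=\ell\tau$.

Split $x\in\mathbb R^n$ into blocks $x_i\in\mathbb R^\ell$, one per vertex. Put $z_i=P^+x_i$, and index its three entries by the edges at $i$. Define $w\in\mathbb R^M$ by $w_e=z_i(e)+z_j(e)$ for $e=\{i,j\}$. Fix an integer $\mu\ge\kappa^{-2}(1+2\sigma^{-2})$, and define $Y\in\mathbb S^n$ by
$$x^\top Yx=\mu\Big(\sum_i\|x_i-Pz_i\|^2+\|w-\Pi w\|^2\Big)-\|\Pi w\|^2.$$
The matrix $Y$ is rational and $\|Y\|=O(1)$.

*Yes instances.* Take a cover of size $\tau$, and assign each edge to one endpoint in the cover. Given $u\in\mathcal U$, let $z_i(e)=u_e$ if $e$ is assigned to $i$, and $z_i(e)=0$ otherwise. Put $x_i=Pz_i$. Then $w=u$ and
$$x^\top Yx=-\|u\|^2\le-\|P\|^{-2}\|x\|^2.$$
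These vectors form a space of dimension $\lfloor\gamma M\rfloor$ supported on the $m$ coordinates of the cover. The corresponding block of $Y$ therefore has at least that many eigenvalues at most $-\|P\|^{-2}$.

*No instances.* Let $x$ have at most $m$ nonzero entries. Call a vertex $i$ *full* if $x_i$ has at most two zero entries. There are at most $\ell\tau/(\ell-2)\le\tau+\delta N/2$ full vertices. By (N1), the set $F$ of edges with no full endpoint has size at least $\beta M$.

If $i$ is not full, three zero entries of $x_i$ give $\|x_i-Pz_i\|\ge\sigma\|z_i\|$. Hence
$$\|w_F\|^2\le2\sigma^{-2}\sum_i\|x_i-Pz_i\|^2.$$
Lemma 4.1 gives
$$\kappa\|\Pi w\|\le\|(\Pi w)_F\|\le\|w_F\|+\|w-\Pi w\|.$$
By Cauchy–Schwarz and the choice of $\mu$, these two inequalities imply $x^\top Yx\ge0$.

To finish, scale $Y$ by a rational factor of order $n^{-1/2}$ so that it lies in $\mathcal B_F$. The statement about gauges follows from (2.1). ∎

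On a yes instance, any support with error less than $c^2\underline\varepsilon_\phi(n)$ gives a block that is not PSD, which can be checked in polynomial time. Under Gap-ETH, this accuracy therefore cannot be reached in time $2^{o(n)}$ for any gauge.

## 5. Instantiation

### 5.1. Spectral-$\ell_p$ cuts

**Corollary 5.1.** *Let $1\le p<2$, $\varepsilon\le1/2$, and $r=\varepsilon^{-2p/(2-p)}$. Then $\varepsilon$-separation for $\ell_p$ on $\mathcal B_F$ can be solved in randomized time $2^{O(r\log r)}n^{O(1)}$. Under Gap-ETH it cannot be solved in time $2^{o(r)}n^{O(1)}$.*

*Proof.* Since $q>2$, we have $\|y\|_q\le\|y\|_2^{2/q}\|y\|_\infty^{1-2/q}$. Hence $\overline\varepsilon_{\ell_p}(r)\le r^{1/2-1/p}=\varepsilon$, and Theorem 3.5 applies. Also $\underline\varepsilon_{\ell_p}(n)=n^{1/2-1/p}$. The instances of Theorem 4.2 are decided at tolerance $\frac12c^2n^{1/2-1/p}$, for which $r=O(N)$. ∎

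### 5.2. Separators with rank limit

The gauge $\ell_p^{\langle k\rangle}$ of [21, Sec. 4.3] produces separators of rank at most $k$. Its dual is the $\ell_q$ norm of the $k$ entries of largest modulus.

**Corollary 5.2.** *Let $1\le p\le\infty$, $\varepsilon\le1/2$, and $r=k^{2/q}\varepsilon^{-2}$. Then $\varepsilon$-separation for $\ell_p^{\langle k\rangle}$ on $\mathcal B_F$ can be solved in randomized time $2^{O(r\log r)}n^{O(1)}$. Under Gap-ETH it cannot be solved in time $2^{o(r)}n^{O(1)}$, for any polynomial-time computable choice $k=k(n)\in[n]$.*

*Proof.* We have $\overline\varepsilon_\phi(r)\le k^{1/q}r^{-1/2}$ and $\underline\varepsilon_\phi(n)=k^{1/q}n^{-1/2}$. The proof of Corollary 5.1 now applies. ∎

Thus $r=\varepsilon^{-2}$ for eigencuts, $r=k\varepsilon^{-2}$ for rank-$k$ Frobenius cuts, and $r=k^2\varepsilon^{-2}$ for rank-$k$ nuclear cuts.

**Remark 5.3 (Other gauges).** Let $\phi$ be defined on finitely supported sequences. Splitting a sorted vector at positions $r,2r,4r,\dots$ gives
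$$\underline\varepsilon_\phi(r)\le\overline\varepsilon_\phi(r)\le\underline\varepsilon_\phi(r)+\sum_{j\ge0}\underline\varepsilon_\phi(2^jr).$$
The tolerances in Theorems 3.5 and 4.2 therefore agree up to a constant whenever $\underline\varepsilon_\phi(2^jr)/\underline\varepsilon_\phi(r)$ decays geometrically in $j$, uniformly in $r$.

## 6. Dependence on the initial relaxation

The matrices of Theorem 4.2 need not belong to $\mathcal{SOC}_1$ or $\mathcal{LP}_1$. We now construct hard points inside these sets.

For $B\in\mathbb R^{N\times M}$, let $B_W$ consist of the rows indexed by $W$. Let $B^{(L)}$ repeat each row of $B$ exactly $L$ times, and put
$$Z_L(B)=\begin{pmatrix}0&B^{(L)}\\ (B^{(L)})^\top&0\end{pmatrix}.$$

**Lemma 6.1.** *Let $p\le2$, $k\in[N]$, $m=kL+M$, and $\Psi=\max_{|W|=k}\|B_W\|_q$. Then*
$$\sqrt L\,\Psi\le v_{m,\ell_p}(Z_L(B))\le\sqrt{L+M/k}\ \Psi.$$

*Proof.* The moduli of the negative eigenvalues of a principal block are the nonzero singular values of its off-diagonal part. Taking all columns and all copies of an optimal $W$ gives the lower bound.

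A support containing $Ld_i$ copies of row $i$ has value at most $\sqrt{Lg(d)}$, where $g(d)=\|B^\top\operatorname{diag}(d)B\|_{q/2}$. The function $g$ is convex and positively homogeneous, and it is monotone on $\mathbb R^N_+$. The vector $d/(1+M/(kL))$ lies in the polytope $\{d'\in[0,1]^N:\sum_id'_i\le k\}$, whose vertices are indicators of sets of size at most $k$. Hence $g(d)\le(1+M/(kL))\Psi^2$. ∎

We say that a reduction has *gap* $G$ if it computes a threshold $\vartheta$ with $v_{m,\ell_p}\ge\vartheta$ in yes instances and $v_{m,\ell_p}\le\vartheta-G$ in no instances. Evaluating a support with error at most $G/3$ then decides the instance.

### 6.1. Second-order cone and factor-width relaxations

**Theorem 6.2.** *Fix $p\in[1,\infty]$ and $t\ge2$. For some $c>0$, GapVC reduces in deterministic polynomial time to $cn^{1/2-1/p}$-separation for $\ell_p$ on $(\mathbb S^{n,t}_+)_1$, with $n=O(N)$.*

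*Consequently, on this set, $\varepsilon$-separation is NP-hard for some fixed $\varepsilon>0$ if $p\ge2$. If $p<2$, both conclusions of Corollary 5.1 hold on this set.*

*Proof.* It suffices to construct a zero-diagonal matrix $Z$ of order $n=\Theta(N)$, with entries $O(n^{-1/2})$ and gap $\Omega(n^{1/q})$. Indeed, put $\mu=(t-1)\max_{i,j}|Z_{ij}|$. All blocks of $Z+\mu\,\mathrm{Id}$ of order at most $t$ are diagonally dominant, hence PSD. By (2.2), the shift changes the value by at most $\mu n^{1/q}=o(n^{1/q})$. Dividing by the trace $\mu n=O(\sqrt n)$ leaves a gap $\Omega(n^{1/q-1/2})=\Omega(n^{1/2-1/p})$.

Let $M$ be the power of four in $[2N,8N)$. There are orthogonal matrices $H_1,H_2$ of order $M$ such that all entries of $H_1$, $H_2$, and $H_1^\top H_2$ are $\pm M^{-1/2}$. In order four, take $H_1=\mathrm{Id}-\frac12\mathbf 1\mathbf 1^\top$ and $H_2=\operatorname{diag}(-1,1,1,1)H_1$. In general, take their tensor powers.

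Let $A$ be the adjacency matrix of the graph, and $A_W$ its principal block on $W$. Let $B_+,B_-\in\mathbb R^{N\times M}$ be the unsigned and an oriented incidence matrix, padded with zero columns. Then $B_\pm B_\pm^\top=3\,\mathrm{Id}\pm A$.

*Case $q<\infty$: construction.* Put $b=0$ if $q\le2$, and $b=\lceil q\rceil$ otherwise. Let $\zeta>0$ be a small rational constant with $\zeta(1+b)\le1/6$. Put $B_1=\zeta(B_++bB_-)$ and $B_2=\zeta(B_+-bB_-)$, so that $\|B_1\|,\|B_2\|\le1/2$. Define
$$Z=\begin{pmatrix}0&B_1H_1&B_2H_2\\ H_1^\top B_1^\top&0&-H_1^\top H_2\\ H_2^\top B_2^\top&-H_2^\top H_1&0\end{pmatrix},\qquad m=\alpha+2M.$$
Its entries have modulus at most $M^{-1/2}$. Call the last two groups of coordinates *auxiliary*, and write $\Phi(I)=\|\nu(Z_I)\|_q^q$.

*Supports containing all auxiliary coordinates.* Let $\bar I$ be such a support, with vertex set $W$. Rotate the auxiliary groups by $H_1$ and $H_2$, and then pass to their normalized sum and difference. This turns $Z_{\bar I}$ into
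$$\begin{pmatrix}0&\sqrt2\zeta(B_+)_W&\sqrt2\zeta b(B_-)_W\\ *&-\mathrm{Id}&0\\ *&0&\mathrm{Id}\end{pmatrix}.$$
By a Schur complement, its characteristic polynomial is $(\lambda^2-1)^{M-|W|}\prod_x\chi_x(\lambda)$. Here $x\in[-3,3]$ runs over the eigenvalues of $A_W$, and
$$\chi_x(\lambda)=\lambda(\lambda^2-1)-u_1(\lambda-1)-u_2(\lambda+1),\qquad u_1=2\zeta^2(3+x),\quad u_2=2\zeta^2b^2(3-x).$$

For small $u=(u_1,u_2)$, the roots of $\chi_x$ are analytic in $u$ and lie near $-1$, $0$, and $1$. Write the first two as $-(1+z)$ and $\lambda_0$. Substitution gives $z=u_1-u_1^2+\frac12u_1u_2+O(\|u\|^3)$, so
$$(1+z)^q=1+qu_1+\tfrac q2\big((q-3)u_1^2+u_1u_2\big)+O(\|u\|^3).\tag{6.1}$$
Moreover,
$$\Phi(\bar I)=M+\sum_xF(x),\qquad F(x):=(1+z)^q-1+\max\{-\lambda_0,0\}^q.$$

If $q\le2$, then $\chi_x=(\lambda-1)(\lambda^2+\lambda-u_1)$, so $\lambda_0\ge0$ and the last term of $F$ vanishes. If $q>2$, that term is twice continuously differentiable in $x$. Its second derivative is $O(\zeta^{2q})=o(\zeta^4)$, because $\lambda_0$ and its first two derivatives in $x$ are $O(\zeta^2)$. In both cases, differentiating the analytic expansion (6.1) gives, uniformly on $[-3,3]$,
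$$F''(x)=4q(q-3-b^2)\zeta^4+o(\zeta^4).$$

The leading coefficient is negative. We can thus fix $\zeta$ so that $|F(0)|\le1/4$ and $F''\le-2\omega$ on $[-3,3]$, for a constant $\omega>0$. Since $\operatorname{tr}A_W=0$ and $\operatorname{tr}A_W^2=2e(W)$, Taylor's formula gives
$$\Phi(\bar I)\le M+|W|F(0)-2\omega\,e(W),\tag{6.2}$$
with equality if $W$ is independent.

*Arbitrary supports.* Let $|I|=m$, and suppose $I$ omits $j$ auxiliary coordinates. Its vertex set $W$ then has size $\alpha+j$. Let $\bar I\supseteq I$ restore the omitted coordinates.

One auxiliary group has lost $j_1\ge j/2$ coordinates. Deleting the rest of that group leaves a matrix of norm at most $1/2$. By (2.2), $\nu_l(Z_I)\le1/2$ for $l>M-j_1$. On the other hand, the full auxiliary block shows that $\nu_l(Z_{\bar I})\ge1$ for $l\le M$. Since $\nu(Z_I)\le\nu(Z_{\bar I})$ entrywise, (6.2) gives
$$\Phi(I)\le\Phi(\bar I)-j/4\le M+\alpha F(0)-2\omega\,e(W).$$

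A yes instance attains $M+\alpha F(0)=\Theta(N)$. By (N2), a no instance falls short of this by at least $2\omega\delta N$. Taking $q$th roots gives a gap $\Omega(N^{1/q})$.

*Case $q=\infty$.* Replace one zero column of $B_-$ by $aM^{-1/2}\mathbf 1$, where $a$ is a large integer constant. Multiply the result on the right by $H_1$, and call it $B$. Its entries are $O(M^{-1/2})$. For $|W|=\alpha$,
$$B_WB_W^\top=3\,\mathrm{Id}-A_W+\Gamma uu^\top,\qquad u=\mathbf 1/\sqrt\alpha,\quad \Gamma=a^2\alpha/M\in[a^2/32,a^2].$$
Apply Lemma 6.1 with $k=\alpha$. A yes instance has $\Psi^2\ge3+\Gamma$.

In a no instance, (N2) gives $u^\top A_Wu\ge2\delta$. For a unit vector $y$, put $\xi=\sqrt{1-(u^\top y)^2}$. Since $\|yy^\top-uu^\top\|_1=2\xi$ and $\|A_W\|\le3$,
$$y^\top(\Gamma uu^\top-A_W)y\le\Gamma(1-\xi^2)-2\delta+6\xi\le\Gamma-2\delta+9/\Gamma.$$
Hence $\Psi^2\le3+\Gamma-\delta$ once $a$ is large. As $M/\alpha\le32$, the matrix $Z=Z_L(B)$ has gap $\Omega(1)$ for a sufficiently large constant $L$.

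The final assertions follow from the inclusion $(\mathbb S^{n,t}_+)_1\subseteq\mathcal B_F$ and the proof of Corollary 5.1. ∎

For $p\ge2$, every violation on $\mathcal{SOC}_1$ is at most $n^{1/2-1/p}$. The hard tolerance in Theorem 6.2 is thus within a constant factor of the one at which the problem becomes trivial.

### 6.2. The linear relaxation

Since $\mathcal{SOC}\subseteq\mathcal{LP}$, hardness for $p\ge2$ carries over. On $\mathcal{LP}$, the remaining $\ell_p$ gauges become hard as well. We combine the clique reduction of [15, 24] with Lemma 6.1.

**Theorem 6.3.** *For every $p\in[1,2)$ and $\gamma>0$, $n^{1/2-\gamma}$-separation for $\ell_p$ on $\mathcal{LP}_1$ is NP-hard.*

*Proof.* Take a graph on $N$ vertices with adjacency matrix $A$, and a clique size $k\ge2$. Put $D=N^5$. Append coordinate vectors as columns to the unsigned incidence matrix to obtain $B\in\{0,1\}^{N\times M}$ with $BB^\top=D\,\mathrm{Id}+A$ and $M\le N^6$.

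Let $|W|=k$. If $2<q<\infty$, then
$$D^{-q/2}\|B_W\|_q^q=\operatorname{tr}(\mathrm{Id}+A_W/D)^{q/2}=k+\tfrac q2\big(\tfrac q2-1\big)\frac{e(W)}{D^2}+O\Big(\frac{N^4}{D^3}\Big).$$
If $q=\infty$, then $\|B_W\|^2=D+\lambda_{\max}(A_W)$. Since $\operatorname{tr}A_W=0$, Cauchy–Schwarz gives $\lambda_{\max}(A_W)^2\le2e(W)(1-1/k)$. Thus $\lambda_{\max}(A_W)$ equals $k-1$ for a clique and is at most $k-1-1/k$ otherwise.

Let $\Psi_0\ge1$ be the value of $\|B_W\|_q$ when $W$ is a $k$-clique. In both cases, for large $N$, every other $W$ has value at most $(1-N^{-12})\Psi_0$.

Take $L=N^a$ with an integer $a\ge40$, and put
$$X=Z_L(B)+\operatorname{diag}(0,2\,\mathrm{Id}_M),\qquad m=kL+M.$$
Then $X\in\mathcal{LP}$ and $\operatorname{tr}X=2M$. The added diagonal changes each value by at most $2M$. By Lemma 6.1, for large $N$ the gap is at least
$$\sqrt L\,\Psi_0(N^{-12}-N^{6-a})-4M\ge N^{a/2-13}.$$
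After division by the trace, the gap is at least $N^{a/2-20}$, while $n\le2N^{a+1}$. This exceeds $3n^{1/2-\gamma}$ when $a$ is large in terms of $\gamma$. ∎

The exponent $1/2$ is best possible: on $\mathcal{LP}_1$ we have $\|X\|_F^2\le n\sum_iX_{ii}^2\le n$, so every violation is at most $\sqrt n$.

## 7. Conclusions and future work

Both the gauge and the initial relaxation determine whether nearly optimal sparse cuts can be found efficiently. On the second-order cone relaxation, and on each fixed level of the factor-width hierarchy, the threshold among the $\ell_p$ gauges is the Frobenius gauge, which is itself hard. A fixed rank limit makes every $\ell_p$ gauge tractable on these cones. On the linear relaxation, even sparse eigencuts are hard to approximate. This adds a computational reason to the geometric one given in [6] for starting from the second-order cone.

A factor $\log r$ remains between the exponents of our upper and lower bounds. For rank-limited gauges with $k\ge2$ and $p>1$, the matching lower bound is proved on $\mathcal B_F$ only. Finally, the constants in Algorithm 3.1 are far too large for direct use, and it remains to be seen whether Theorem 3.1 can guide a practical choice of supports.

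## Appendix A. Proof of Lemma 4.1

Choose $t>0$ with $(2t\sqrt e)^\beta\le1/8$, and put $\xi=t\sqrt\beta/3$. Choose a rational $\gamma>0$ with $(3/\xi)^\gamma\le2$. Let $R$ be an $M\times\lfloor\gamma M\rfloor$ matrix with independent standard Gaussian entries.

For a unit vector $a$ and a set $F$ with $|F|\ge\beta M$, the Chernoff bound for the chi-square distribution gives
$$\Pr\big(\|(Ra)_F\|\le2t\sqrt{|F|}\big)\le(2t\sqrt e)^{|F|}\le8^{-M}.$$
There are at most $2^M$ sets $F$, and the unit sphere has a $\xi$-net of size at most $(3/\xi)^{\gamma M}\le2^M$. Thus, with probability at least $1-2^{-M}$, we have $\|(Ra)_F\|\ge2t\sqrt{\beta M}$ for all such $F$ and all $a$ in the net.

Also $\|R\|\le3\sqrt M$ with probability at least $1-e^{-M/2}$. On both events, every unit vector $a$ satisfies
$$\|(Ra)_F\|\ge2t\sqrt{\beta M}-3\xi\sqrt M=t\sqrt{\beta M}.$$

Rounding the entries to multiples of $1/M$ changes $R$ by at most $1$ in operator norm. The rounded matrix can be sampled in polynomial time, up to total variation error $o(1)$. For large $M$ it has full column rank, and its column space satisfies the lemma with $\kappa=t\sqrt\beta/4$. ∎
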